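\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}
\centerline{Statistics}
\begin{center}
{\Large\bf BIC identifies bounded-weight tanh perceptrons of any width\\ up to four hidden layers, and can fail at five}\\[2mm]
{\large Le BIC identifie les perceptrons tanh à poids bornés de toute largeur\\ jusqu'à quatre couches cachées, et peut échouer à cinq}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We study the choice of depth and widths for a fully connected tanh perceptron in regression with Gaussian noise of known variance. Every weight lies in a fixed compact interval and the inputs have an exponential moment. No bound is placed on the widths. We prove that BIC is strongly consistent over all architectures with at most four hidden layers. This depth is sharp: if five hidden layers are allowed and the inputs have a continuous positive density in dimension at least three (more precisely, if three of their coordinates do), then BIC eventually selects at least $cn^{22/23}$ parameters, whatever the true network. For such inputs, the multiple of the BIC penalty needed at depth $L\ge5$ is of order $L$. We also give a corrected penalty that is consistent over all depths and widths at once.

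\medskip
\noindent{\bf Résumé.}
Nous étudions le choix de la profondeur et des largeurs d'un perceptron tanh entièrement connecté, en régression gaussienne de variance connue. Les poids restent dans un intervalle compact, les entrées ont un moment exponentiel et les largeurs ne sont pas majorées. Le BIC est fortement consistant jusqu'à quatre couches cachées. Avec cinq couches, si trois coordonnées de l'entrée ont une densité continue et positive, il finit par retenir au moins $cn^{22/23}$ paramètres. Une pénalité corrigée rétablit la consistance à toute profondeur.

\section{Introduction}

Rynkiewicz \cite{R} showed that BIC recovers the number of units of a perceptron with one hidden layer, under two restrictions: the weights lie in a compact set, and an upper bound on the number of units is known. Compactness keeps the likelihood ratio tight \cite{R2}. Without it, the ratio grows at least like $\log n$ once two units are redundant \cite{F}. The upper bound, by contrast, looks like a convenience of proof. It has been removed for Markov chains \cite{CS} and for location mixtures \cite{GvH}. For non-identifiable regressions, Mendes \cite{Me} allows $o(\log n)$ candidate models and leaves perceptrons open.

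We keep the weights bounded, drop the bound on the number of units, and let the depth be unknown too. Whether BIC remains consistent then depends on the depth, and the change occurs between four and five hidden layers.

Here is the model. An \emph{architecture} is a list $\alpha=(k_1,\dots,k_\ell)$ of positive widths. Put $k_0=d$ and $k_{\ell+1}=1$. For $x\in\R^d$ the network computes
\[
v_1=A_1x+b_1,\qquad v_{l+1}=A_{l+1}\tanh(v_l)+b_{l+1},\qquad F_\theta(x)=v_{\ell+1}.
\]
The coordinates of $v_l$ are the \emph{pre-activations} of layer $l$. The parameter $\theta$ lists the entries of all the $A_l$ and $b_l$. Its length is the \emph{size}
\[
W=W(\alpha)=\sum_{l=1}^{\ell+1}k_l(k_{l-1}+1),
\]
and it ranges over $\Theta_\alpha=[-B,B]^W$, where $B>0$ is arbitrary and fixed. Let $\mathcal A_L$ be the set of architectures with $1\le\ell\le L$, and let $\mathcal A_\infty=\bigcup_L\mathcal A_L$.

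An example shows why unbounded width matters. If $m$ copies of $\tanh(Bx)$ feed one unit with weight $B$, that unit computes $\tanh(mB\tanh(Bx))$. Width can therefore imitate large weights. BIC charges for every copy, and the question is whether the copies can earn more likelihood than they cost.

We observe i.i.d.\ pairs $(X_i,Y_i)$ with
\[
Y_i=F^0(X_i)+\sigma\varepsilon_i,
\]
where $\varepsilon_i$ is standard normal and independent of $X_i$, and $\sigma$ is known. An architecture is \emph{true} if $F_\theta(X)=F^0(X)$ almost surely for some $\theta\in\Theta_\alpha$. The family searched is always assumed to contain a true architecture.

\section{Identification of the depth and widths}

Let $l_n(\theta)$ be the log-likelihood. The estimator $\hat\alpha_n$ is any maximizer, over the family searched, of
\[
T_n(\alpha)=\max_{\theta\in\Theta_\alpha}l_n(\theta)-p_n(\alpha).
\]
It is \emph{consistent} if, almost surely for all large $n$, it is a true architecture of smallest size in that family. BIC is the choice $p_n=\frac12W\log n$. We use two hypotheses.
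\begin{description}
\item[H-1:] $\E e^{c\|X\|}<\infty$ for some $c>0$.
\item[H-2:] $d\ge3$, and the first three coordinates of $X$ have a joint density that is continuous and positive at some point.
\end{description}

\begin{theorem}\label{main}
Assume H-1, and select by BIC in $\mathcal A_L$.
\begin{enumerate}
\item[(i)] If $L\le4$, then $\hat\alpha_n$ is consistent.
\item[(ii)] If $5\le L<\infty$ and H-2 holds, there is $c>0$ such that, almost surely, $W(\hat\alpha_n)\ge cn^{22/23}$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{second}
Assume H-1, and put $K(\alpha)=\prod_{l=1}^\ell\big((2B+4)k_l\big)$.
\begin{enumerate}
\item[(i)] The penalty $\kappa W\log n$ is consistent on $\mathcal A_L$ if $\kappa>\lceil L/2\rceil$.
\item[(ii)] Under H-2, if $L\ge5$ and $0<\kappa\le L/40$, the conclusion of Theorem \ref{main}(ii) holds for this penalty.
\item[(iii)] The penalty $\frac12W\log n+2W\log K(\alpha)$ is consistent on $\mathcal A_\infty$.
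\end{enumerate}
\end{theorem}

Throughout, $n$ is large. The constants $c,C$ may depend on $d,B,\sigma,F^0$, the law of $X$ and a fixed $L$. Unless an architecture has been fixed, they do not depend on $\alpha$. A \emph{polylogarithm} is a quantity at most $(\log n)^C$. Put
\[
g_\theta=\Big(\frac{F_\theta(X_i)-F^0(X_i)}\sigma\Big)_{i\le n},\qquad
r_n(\theta)=\langle\varepsilon,g_\theta\rangle-\tfrac12\|g_\theta\|^2,\qquad
\Lambda_n(\alpha)=\max_{\Theta_\alpha}r_n .
\]
Maximizing $T_n$ amounts to maximizing $\Lambda_n-p_n$. By H-1, the event
\[
\Omega_n=\Big\{\max_{i\le n}\|X_i\|\le\log^2n,\ \ \max_{i\le n}|\varepsilon_i|\le\log n,\ \ \|\varepsilon\|\le2\sqrt n\Big\}
\]
has probability $1-O(n^{-2})$. On it, $\Lambda_n\le2n$.

We use Dudley's entropy bound, Gaussian concentration and the inequalities of Hoeffding and Bernstein \cite{BLM}. We also use Warren's bound \cite{Wa,PR}: if $s\ge p$, then $s$ polynomials of degree at most $D$ in $p$ real variables take at most $(CDs/p)^p$ sign vectors in $\{-,0,+\}^s$.

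\paragraph{Proof of the consistency statements.}
Fix inputs with $\|X_i\|\le\log^2n$. Say that $\alpha$ has a \emph{cover of size $N$} if there are $N$ polynomial maps $\R^W\to\R^n$ of polylogarithmic degree such that every $g_\theta$ is within $1/n$ of one of their images. The maps may depend on the inputs, but not on the noise.

\begin{lemma}\label{gauss}
Suppose that $\alpha$ has a cover of size $N$, and let $\eta,t>0$. Outside an event of conditional probability $e^{-t}$, we have on $\Omega_n$
\[
\Lambda_n(\alpha)\le(1+\eta)(\log N+t)+C_\eta W\log\log n .
\]
\end{lemma}

\pf
Let $P$ be one of the maps, of degree at most $D$, and let $U=\{P(\theta)/\|P(\theta)\|:P(\theta)\ne0\}$. Take $M$ points of $U$ at mutual distances at least $\rho$, where $\rho\le1$. A random hyperplane through the origin separates a given pair with probability at least $\rho/\pi$. Hence some $s=W+\lceil2\pi\rho^{-1}\log M\rceil$ hyperplanes separate all pairs. Warren's bound gives $M\le(CDs/W)^W$, and so $\log M\le CW\log(2D/\rho)$.

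Dudley's bound now gives $\E\sup_{u\in U}\langle\varepsilon,u\rangle\le C\sqrt{W\log\log n}$. By concentration and a union bound, outside an event of probability $e^{-t}$ all $N$ suprema are at most
\[
C\sqrt{W\log\log n}+\sqrt{2(\log N+t)} .
\]
Finally, $\langle\varepsilon,g\rangle-\frac12\|g\|^2\le\frac12\langle\varepsilon,g/\|g\|\rangle_+^2$. If $r_n(\theta)\ge0$, then $\|g_\theta\|\le4\sqrt n$, so moving $g_\theta$ by $1/n$ changes $r_n$ by less than $1$.
\fin

\begin{lemma}\label{general}
Every architecture has a cover with $\log N\le W\log K(\alpha)+CW\log\log n$.
\end{lemma}

\pf
Perturb each coordinate of $\theta\in\Theta_\alpha$ by a complex number of modulus at most
\[
\delta=\big(2K(\alpha)(d\log^2n+1)\big)^{-1}.
\]
The function $\tanh$ is $2$-Lipschitz on $|\mathrm{Im}\,z|\le\frac12$. By induction, the pre-activations of layer $l$ move by at most $\delta(d\log^2n+1)\prod_{j<l}((2B+4)k_j)\le\frac12$. The output is therefore holomorphic on this polydisc and moves by at most $\frac12$. By Cauchy's estimate on complex lines, its Taylor polynomial of degree $C\log n$ has error at most $n^{-2}$ on the polydisc of half the radius. It remains to cover $\Theta_\alpha$ by $(C/\delta)^W$ cubes.
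\fin

For four layers there is a cover whose logarithmic size is strictly below the BIC penalty. Counting activation patterns layer by layer with Warren's bound is a method of \cite{BHLM} and its predecessors. It is not sharp enough alone, so we combine it with random rounding and with a grouping of rows borrowed from discrepancy theory \cite{Ma}.

\begin{lemma}\label{four}
Every $\alpha\in\mathcal A_4$ with $W\le n$ has a cover with
\[
\log N\le\Big(\frac12-\frac1{400d}\Big)W\log n .
\]
\end{lemma}

\pf
Since $\tanh$ is bounded and holomorphic in a strip, on any interval of polylogarithmic length it is within $n^{-20}$ of a polynomial of polylogarithmic degree.

\emph{Step 1: patterns.}
Let $V\ge\log^3n$ be a polylogarithm, to be fixed in Step 2. A \emph{pattern} assigns one of the symbols $+,-,0$ to each pair formed by a hidden unit and an observation. A parameter is \emph{compatible} with the pattern if the corresponding pre-activation satisfies $v\ge V$, $v\le-V$ or $|v|\le5V$, respectively. These zones overlap. Hence any array within $V$ of the true pre-activations gives a compatible pattern, by comparing its entries with $\pm3V$.

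Given a pattern, replace $\tanh$ by $1$, by $-1$, or by its polynomial approximation on $[-6V,6V]$, according to the symbol. All pre-activations and outputs become polynomials in $\theta$ of polylogarithmic degree. Each layer multiplies errors by at most $Cn$, so for compatible $\theta$ these polynomials are within $n^{-3}$ of the true values. It is thus enough to find few patterns such that every $\theta$ is compatible with one of them.

\emph{Step 2: the first wide layer.}
We define polylogarithms $D_l,K_l$ for $l=1,2,3$ in turn. Suppose that $k_j\le K_j$ for all $j<l$. Then the pre-activations up to layer $l$ are polylogarithmically bounded for $\|x\|\le\log^2n$. On that ball, each output of layer $l$ is therefore within $n^{-12}$ of a polynomial in $x$ of some polylogarithmic degree $D_l$. Set $K_l=12(D_l+1)^d\log n$. Finally choose $V\ge B(1+\max_lK_l)$.

If $k_l\le K_l$ for every $l<\ell$, the all-zero pattern suffices. Otherwise let $l<\ell$ be the first index with $k_l>K_l$. Layers $1,\dots,l$ receive the symbol $0$.

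For a unit of layer $l+1$, the vector of its $n$ pre-activations has sup norm $O(n)$. It is within $O(n^{-11})$ of the space of evaluations of polynomials of degree $D_l$, whose dimension is at most $(D_l+1)^d$. It is therefore within $n^{-9}$ of one of $e^{K_l}$ fixed polynomial vectors. For the whole layer this leaves at most $e^{k_lk_{l+1}}\le e^W$ choices.

Fix one choice. It gives a pattern for layer $l+1$, and substituting it changes all later pre-activations by $o(1)$. Including the constant that carries the bias, the outputs of that layer now form a fixed vector
\[
h(x)=\big(1,\tanh P_1(x),\dots,\tanh P_{k-1}(x)\big),\qquad k=k_{l+1}+1,\quad\deg P_j\le D_l .
\]
Because $\ell\le4$, \emph{at most two hidden layers remain}. If none remains, we are done. Otherwise call their widths $a\ge1$ and $b\ge0$. Their pre-activations are
\[
v_j(x)=c_j\cdot h(x)\quad(j\le a),\qquad
u_m(x)=e_{m0}+\sum_{j\le a}e_{mj}\tanh v_j(x)\quad(m\le b),
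\]
and $ak+b(a+1)\le W\le n$.

\emph{Step 3: rounding.}
Suppose that $h(X_i)=\bar h_i+\tilde h_i$, where the $\bar h_i$ take at most $S$ non-zero values and $\|\tilde h_i\|\le\tau$, with $\tau\ge1$. We may always take $S=0$ and $\tau^2=k$.

Record all the numbers $c_j\cdot\bar h_i$ to within $n^{-5}$. In $c_j\cdot\tilde h_i$, round each coordinate of $c_j$ to one of the two adjacent multiples of $1/(\tau\sqrt a)$, independently and without bias. By Hoeffding's inequality, the error in $v_j(X_i)$ is centred and has sub-Gaussian norm $O(a^{-1/2})$. The error in $\tanh v_j(X_i)$ then has mean $O(1/a)$ and sub-Gaussian norm $O(a^{-1/2})$. These errors are independent over $j$, so the resulting error in $u_m(X_i)$ has sub-Gaussian norm $O(1)$. Rounding the $e_{mj}$ in the same way to multiples of $a^{-1/2}$ adds an error of sub-Gaussian norm $O(1)$.

There are at most $n^2$ pre-activations, so some rounding keeps all errors below $V/2$. Counting the recorded and rounded values gives
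\begin{equation}\label{round}
\log N\le\tfrac12ak\log(a\tau^2)+\tfrac12b(a+1)\log a+CaS\log n+CW .
\end{equation}

\emph{Step 4: three cases.}
Suppose first that $k\ge n^{1/20}$. Draw $m=\lfloor k^{1/(8d)}\rfloor$ coordinates of $h$ independently and uniformly. Group together the observations at which each drawn coordinate has the same position relative to the multiples of $1/m$. Warren's bound in the variable $x$ gives at most $(CD_lm^2)^d\le\sqrt k$ groups.

If two observations differ by more than $1/m$ in a proportion at least $3m^{-1}\log n$ of the coordinates, they share a group with probability at most $n^{-3}$. So for some draw no such pair shares a group. Choosing one representative in each group gives $S\le\sqrt k$ and $\tau^2=13km^{-1}\log n$. Then $a\tau^2\le n^{1-1/(170d)}$, $a\le n^{19/20}$ and $aS\log n\le W$. The lemma follows from \eqref{round}.

Suppose next that $k<n^{1/20}$ and $a\le n^{9/10}$. Then $ak\le n^{19/20}$, and \eqref{round} with $S=0$ suffices.

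Suppose finally that $k<n^{1/20}$ and $a>n^{9/10}$. Rounding the $c_j$ to multiples of $1/k$ gives at most $(Ck)^{ak}$ patterns for the layer of width $a$. If $b\ge1$, Step 1 then approximates the $nb$ numbers $u_m(X_i)$ by polynomials in $\theta$. Here $b\le n^{1/10}$ and $nb/W\le n^{1/5}$. By Warren's bound, their positions relative to $\pm3V$ take at most $n^{(1/5+o(1))W}$ values. Hence $\log N\le(\frac14+o(1))W\log n$.
\fin

\begin{lemma}\label{fixed}
For a fixed architecture, almost surely $\Lambda_n(\alpha)\le C\log\log n$ for all large $n$. If $\alpha$ is not true, then $\Lambda_n(\alpha)/n$ has a strictly negative limit.
\end{lemma}

\pf
Put $G_\theta=(F_\theta-F^0)/\sigma$, which is uniformly bounded. By compactness and the uniform law of large numbers, $\Lambda_n/n\to-\frac12\min_\theta\E G_\theta(X)^2$. This proves the second claim.

For fixed $\theta$, $\E e^{r_n(\theta)/2}=(\E e^{-G_\theta(X)^2/8})^n\le\exp(-cn\E G_\theta^2)$. Apply Markov's inequality on a grid of mesh $n^{-3}$. On $\Omega_n$, moving $\theta$ to the grid changes $r_n$ by $o(1)$ and $\E G_\theta^2$ by $O(n^{-3})$. It follows that, almost surely for large $n$,
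\[
r_n(\theta)\ge0\quad\Longrightarrow\quad\E G_\theta^2\le n^{-1}\log^2n .
\]

Let $n_j=\lceil\exp(j^{1/4})\rceil$ and $t_j=C\log\log n_{j+1}$. Lemmas \ref{gauss} and \ref{general}, with $t=10\log\log n$, show that $\sum_j\PP(\Lambda_{n_{j+1}}>t_j)<\infty$ if $C$ is large. Stop at the first $n\in[n_j,n_{j+1}]$, if there is one, at which some $\theta$ satisfies $r_n(\theta)>t_j+1$ and $\E G_\theta^2\le n^{-1}\log^2n$. Select such a $\theta$ measurably. Since $n_{j+1}-n_j=O(n_j/\log^3n_j)$, the increment $r_{n_{j+1}}(\theta)-r_n(\theta)$ has conditional mean and variance $o(1)$. It exceeds $-1$ with conditional probability at least $\frac12$. The probability of stopping is thus at most $2\PP(\Lambda_{n_{j+1}}>t_j)$, and the Borel--Cantelli lemma applies.
\fin

There are at most $2^W$ architectures of size $W$. Apply Lemma \ref{gauss} to all of them with $t=W+3\log n$ and a small $\eta$. For Theorem \ref{main}(i), use Lemma \ref{four}. For Theorem \ref{second}(i) and (iii), use Lemma \ref{general}, noting that $\prod_lk_l\le W^{\lceil L/2\rceil}$ on $\mathcal A_L$. For $W>n$, use $\Lambda_n\le2n$. In each of the three settings we obtain, almost surely for large $n$ and for every $\alpha$ in the family,
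\[
\Lambda_n(\alpha)-p_n(\alpha)\le-cW\log n+C\log n .
\]
A fixed true architecture has $\Lambda_n\ge0$, hence $\Lambda_n-p_n\ge-C\log n$. So $W(\hat\alpha_n)$ is eventually bounded by a constant, and only finitely many architectures remain. Lemma \ref{fixed} eliminates those that are not true, and then those that are true but not of smallest size. \hfill$\blacksquare$

\paragraph{Proof of the inconsistency statements.}
We build a network in which almost all parameters belong to the third layer. These parameters position thin sheets in the input space, and the later layers draw a rapidly oscillating profile across each sheet. Each parameter gains likelihood from the precision of that profile. It gains a further amount because many overlapping features together move a sheet much farther than one bounded weight can. At depth five, this second gain is what carries our construction past the penalty.

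Put $\beta=\min(1,B)$ and
\[
Q=\lfloor n^{1/115}\rfloor,\quad J=2Q^8,\quad R=Q^{50},\quad k=JR,\quad a=2Q^{52}+1 .
\]
A weight of modulus $A\ge1$ can be realized by making $O(A)$ copies of the sending unit. A bias of modulus $A$ can be realized by $O(A)$ constant units in the preceding hidden layer. The same copies serve all receiving units.

A \emph{decoder of resolution $\delta$} is a function $D=D_n:\R\to\R$ computed by a fixed number of hidden layers of widths $O(Q^{54})$, with hidden parameters in $[-B,B]$ and output weights $O(1)$, such that $f(v)=D(\tanh v)$ has the following properties.
\begin{itemize}
\item $|D|\le C$, and $|f(v)|\le n^{-10}$ for $|v|\ge v_0$, where $v_0$ is constant.
\item With $\bar f=f\,1_{[-v_0,v_0]}$ and $A(t)=\int\bar f(v)\bar f(v+t)\,dv$, the number $A(0)$ has a positive limit and $\sup_{|t|\ge\delta}|A(t)|\to0$.
\end{itemize}
Such a $D$ has Lipschitz constant $n^{O(1)}$. Part (b) below multiplies oscillations by composition, as in \cite{T}.

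\begin{lemma}\label{decoder}
(a) There is a decoder with two hidden layers and $\delta=Q^{-54}\log n$.

(b) For each $j\ge1$, there is one with $2j+2$ hidden layers and $\delta=Q^{-9j}\log n$.
\end{lemma}

\pf
We use the following fact. Suppose that $|M_n|\to\infty$, and that real functions $\varphi_n$ converge locally in $C^2$, on a bounded open interval, to a non-constant analytic function. Then $\int e^{iM_n\varphi_n}\to0$. To see this, remove small neighbourhoods of the endpoints and of the critical points of the limit, and integrate by parts.

(a) Let $M=Q^{54}$ and $\omega(u)=\tanh(\beta u)/\tanh\beta$. Define
\[
s(\zeta)=\tanh(\zeta-1)-2\tanh\zeta+\tanh(\zeta+1),\qquad
D(u)=\sum_{|m|\le M}s\big(4M\omega(u)-2m\big).
\]
This takes two hidden layers of widths $O(M)$. Since $s$ decays exponentially, $D$ is bounded, and it is $O(e^{-cM})$ where $|\omega|\ge\frac34$.

The function $S(\zeta)=\sum_{m\in\mathbb Z}s(\zeta-2m)$ is smooth, $2$-periodic and of mean zero. It is not identically zero, because its continuation has a pole at $i\pi/2$. Put $\chi(v)=\omega(\tanh v)$ and $I=\{|\chi|<\frac12\}$. Then $\bar f-S(4M\chi)1_I\to0$ in $L^2$. Expanding $S$ in its absolutely convergent Fourier series reduces $A(t)$ to the integrals
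\[
\int_{I\cap(I-t)}\exp\Big(4\pi iM\big(p\chi(v)+p'\chi(v+t)\big)\Big)\,dv,\qquad p,p'\in\mathbb Z\setminus\{0\}.
\]
Let $t=t_n$ converge to $t_*$. The limiting phase is constant only if $p'=-p$ and $t_*=0$, as one sees from its limits at $\pm\infty$ and the strict monotonicity of $\chi$. In that case, if $|t_n|\ge\delta$, then $M|t_n|\to\infty$ and $(\chi(\cdot+t_n)-\chi)/t_n\to\chi'$, which is not constant. So every integral tends to zero when $|t_n|\ge\delta$. When $t=0$, only the terms with $p'=-p$ survive, and $A(0)\to\frac12|I|\int_0^2S^2>0$.

(b) Let $\varphi$ be smooth and supported in $[-2,2]$, with $\|\varphi^{(i)}\|_\infty\le C_iK^i$ for all $i$. We claim that, for every fixed $r$, two hidden layers of widths $O(K^3)$ with output weights $o(1)$ approximate $\varphi$ on $\R$ to within $O(K^{-r})$ as $K\to\infty$.

The first layer supplies $\zeta=K^2\tanh(\beta u)$. Write $\varphi(u)=\tilde\varphi(\zeta)$, so that $\tilde\varphi$ is supported in $[-K^2,K^2]$ and $\|\tilde\varphi^{(i)}\|_\infty=O(K^{-i})$. The function $\frac12\tanh'$ is a probability density with all moments finite. By Taylor's formula, there are constants $\gamma_i$ such that $\Phi=\sum_{i<r}\gamma_i\tilde\varphi^{(i)}$ satisfies
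\[
\tilde\varphi(\zeta)+O(K^{-r})=\big(\tfrac12\tanh'*\,\Phi\big)(\zeta)=\tfrac12\int\Phi'(w)\tanh(\zeta-w)\,dw .
\]
The integrand has bounded derivatives of every order and support of length $O(K^2)$. By Poisson summation, its Riemann sum of step $1/K$ has error $O(K^{-r})$. This proves the claim.

Take $m=2Q^9+1$ and $K=m^2$. Let $\vartheta(v)=e^{-1/(1-v^2)}$ for $|v|<1$, and $\vartheta=0$ elsewhere. Apply the claim once to $\sin\vartheta(\operatorname{artanh}u)$, extended by zero. Then apply it $j$ times to the Chebyshev polynomial of degree $m$, cut off smoothly between $|u|=1$ and $|u|=1+m^{-2}$. Markov's polynomial inequality gives the required derivative bounds. Since $m$ is odd, for large $r$ the composition satisfies
\[
f(v)=\pm\sin\big(m^j\vartheta(v)\big)+o(n^{-10}).
\]
Now argue as in (a), with the phases $\vartheta(v)\pm\vartheta(v+t)$. For $0<|t_*|<2$ they are not constant on the overlap of the supports, since $\vartheta$ has no analytic continuation across $\pm1$. For $t_*=0$, use the limits $2\vartheta$ and $\vartheta'$. Finally, $A(0)\to1$.
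\fin

We next define the features. Use the $J$ directions $\xi=(1,t)$ and $\xi=(t,1)$, where $t=j/J^2$ and $1\le j\le J/2$. For $1\le r\le R$, the \emph{strip} $s=(\xi,r)$ is the set $\{y\in\R^2:r-1\le R\,\xi\cdot y<r\}$. Its smoothed indicator is
\[
\psi_s(y)=\tfrac12\tanh\big((R\,\xi\cdot y-r+1)\log n\big)-\tfrac12\tanh\big((R\,\xi\cdot y-r)\log n\big).
\]
There are $k$ strips. Each $\psi_s$ is non-negative and is at least $\frac13$ on its strip. Also $\sum_r\psi_{(\xi,r)}\le1$, so $\|\psi(y)\|^2\le J$. For $c\in[-B,B]^k$, put $V_c=c\cdot\psi$. With $\delta$ as in Lemma \ref{decoder}, define
\[
H=k\log(\sqrt J/\delta)\asymp k\log n,\qquad
q(c,c')=\big|\{y\in[0,1]^2:|V_c(y)-V_{c'}(y)|\le\delta\}\big| ,
\]
where $|\cdot|$ denotes area.

\begin{lemma}\label{ball}
Fix $q\in(0,1]$, and let $c$ be uniform on $[-B,B]^k$. Then, uniformly in $c'$,
\[
\PP\big(q(c,c')\ge q\big)\le\exp\big(-(\sqrt q-o(1))H\big).
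\]
\end{lemma}

\pf
Fix $\eta\in(0,q/4)$. Put $m=\lceil k\sqrt{\log n}\rceil$ and $r=\lfloor k\sqrt{q-4\eta}\rfloor$. Call $(y_1,\dots,y_m)$ \emph{good} if
\[
\Gamma=\frac1m\sum_{i\le m}\psi(y_i)\psi(y_i)^T
\]
has at least $r$ eigenvalues above $\eta/(20R)$. Let $E\subset[0,1]^2$ have area at least $q$. We first show that independent uniform points of $E$ are good with probability $1-o(1)$, uniformly in $E$.

Call a strip \emph{heavy} if it meets $E$ in area at least $\eta/R$. Let $p,p'$ be the proportions of heavy strips in the directions $(1,t)$ and $(t,1)$. Then
\[
q\le\frac{pp'}{1-t^2}+2\eta+2t ,
\]
where the last term accounts for points covered by no strip in one of the two directions. Since $(p+p')/2\ge\sqrt{pp'}$, at least $k\sqrt{q-3\eta}$ strips are heavy. Let $\Delta$ be the diagonal part of $\E\Gamma$. For a heavy strip, $\Delta_{ss}\ge\eta/(9R)$.

We have $\E\|\Gamma-\E\Gamma\|_F^2\le J^2/m$. For strips $s'\ne s$ parallel to $s$, the integrals over the square satisfy
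\[
\sum_{s'}\int\psi_s\psi_{s'}\le\int\psi_s(1-\psi_s)\le\frac C{R\log n}.
\]
For non-parallel strips, $\int\psi_s\psi_{s'}\le R^{-2}|\det(\xi,\xi')|^{-1}\le J^2/R^2$. Therefore
\[
\E\|\Gamma-\Delta\|_F^2\le\frac{C_qk}{R^2}\Big(\frac km+\frac1{\log^2n}+\frac{J^5}R\Big)=o(k/R^2).
\]
By the Hoffman--Wielandt inequality, with probability $1-o(1)$ all but $o(k)$ of the ordered eigenvalues of $\Gamma$ are within $\eta/(20R)$ of those of $\Delta$. This proves the claim.

Now draw the $y_i$ uniformly from the whole square, independently of $c$. Applying the claim to $E=\{|V_c-V_{c'}|\le\delta\}\cap[0,1]^2$ gives
\[
\tfrac12q^m\,\PP\big(q(c,c')\ge q\big)\le\PP\big((y_i)\text{ is good},\ (c-c')^T\Gamma(c-c')\le\delta^2\big).
\]
Given good points, the last inequality confines an $r$-dimensional orthogonal projection of $c$ to a ball of radius $\delta\sqrt{20R/\eta}$. The density of $c$ is at most $C^k$ times the standard Gaussian density. The conditional probability is thus at most $C^k$ times the volume of that ball, which is at most $C_{q,\eta}^k(\delta/\sqrt J)^r$. Both $k$ and $m$ are $o(H)$. Letting $\eta\to0$ finishes the proof.
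\fin

The last lemma uses a second moment followed by concentration, a device due to Frieze \cite{Fr}. The overlap exponent $2\rho/(1+\rho)$ that appears in it is familiar from planted Gaussian models \cite{BMVVX}.

\begin{lemma}\label{lower}
Assume H-2. Suppose that $F^0$ has at most $L$ hidden layers, and take a decoder from Lemma \ref{decoder} with at most $L-3$ hidden layers. Then there are $\alpha_n\in\mathcal A_L$ with $W(\alpha_n)=(1+o(1))ak$ such that, almost surely,
\[
\Lambda_n(\alpha_n)\ge(1-o(1))\,aH .
\]
\end{lemma}

\pf
\emph{Step 1: the network.}
Let $x^0\in\R^3$ be the point given by H-2. Put $w_l=\tanh(\beta x_l)$ and $w_l^0=\tanh(\beta x_l^0)$ for $l\le3$, and use the coordinates
\[
y_l=(w_l-w_l^0)\log n\quad(l=1,2),\qquad z=(\tanh w_3-\tanh w_3^0)\log n .
\]
On the cube $[0,1]^3$, the density of $(y,z)$ is $(1+o(1))\pi_n$ uniformly, where $\pi_n\asymp(\log n)^{-3}$.

Layer 1 consists of constant units and copies of the $w_l$, with total width $Q^{50+o(1)}$. Layer 2 contains the $J(R+1)$ hyperbolic tangents that define the $\psi_s$. It also contains $Q^{56+o(1)}$ constant units and copies of $\tanh w_3$ and of six gates. The gate for a face $\{w_l=w^*\}$ of the cube is $\tanh(\pm R(w_l-w^*)\log^3n)$, with the sign that makes it positive on the outer side. Let $G$ be $6$ plus the sum of the gates. Then $G\ge1$ outside the cube. Inside the cube, $G\le e^{-c\log^2n}$ except in a boundary zone of thickness $O(1/R)$.

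Put $T=\sqrt J\log n$ and
\[
\mathcal C=\Big\{c\in[-B,B]^k:\ \sup_{[0,1]^2}|V_c|\le T/4\Big\}.
\]
Hoeffding's inequality on a grid of $n^{O(1)}$ points shows that $\mathcal C$ has relative volume $1-o(1)$. For $c_1,\dots,c_a\in\mathcal C$, layer 3 has the pre-activations
\[
v_j=T\big(az-j+\tfrac12\big)+V_{c_j}(y)-aT\,G\log^2n,\qquad 1\le j\le a .
\]
The weights that form $V_{c_j}$ are half-differences of numbers in $[-B,B]$, so they need no copies. The other coefficients are at most $Q^{56+o(1)}$ and are supplied by the copies in layer 2.

Feed $u=\sum_j(-1)^{j-1}\tanh v_j$ to the decoder. Outside the cube, all $v_j\le-T$. Since $a$ is odd, $u$ is then $-1$ up to an error smaller than any power of $1/n$. Inside the cube, let \emph{slot} $j$ be the set where $j-1\le az<j$. In slot $j$ and off the boundary zone, $v_i\ge T/5$ for $i<j$ and $v_i\le-T/5$ for $i>j$. There $u=(-1)^{j-1}\tanh v_j$, up to a similar error. Hence, off the boundary zone, the decoder outputs $\sum_jf_{j,c_j}+O(n^{-10})$, where
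\[
f_{j,c}=1_{\text{slot }j}\cdot f\Big((-1)^{j-1}\big[T(az-j+\tfrac12)+V_c(y)\big]\Big).
\]

Run a network for $F^0$ in parallel. If either branch has fewer than $L$ hidden layers, multiply its bounded output by $Q^{-5}$ and pass it through single units in the remaining layers. Restore its size with $O(Q^5)$ copies in the last hidden layer. This causes an error $O(Q^{-10})$.

The resulting architecture $\alpha_n$ has
\[
k_1=Q^{50+o(1)},\qquad k_2\sim k,\qquad k_3\sim a,\qquad k_l=O(Q^{54})\quad(l\ge4).
\]
Layer 3 has $(1+o(1))ak\asymp Q^{110}$ parameters, and all other layers together have at most $Q^{108+o(1)}$. For any $\lambda=o(1)$, the network realizes $F^0+\sigma\lambda\sum_jf_{j,c_j}$ with error $O(Q^{-10})$ off the boundary zone and $O(1)$ on it. Almost surely, for large $n$, that zone contains $O(Q^{65})$ observations. Together these errors change $r_n$ by $O(Q^{105})=o(aH)$.

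\emph{Step 2: correlations in one slot.}
Identify $f_{j,c}$ with its vector of values on the sample, and put
\[
N=\frac{n\pi_nA(0)}{aT}=Q^{59-o(1)}.
\]
Integrating first in $z$ gives, uniformly in $j$ and in $c,c'\in\mathcal C$,
\begin{equation}\label{cov}
\E\langle f_{j,c},f_{j,c'}\rangle=N\Big(\int_{[0,1]^2}\frac{A\big(V_c(y)-V_{c'}(y)\big)}{A(0)}\,dy+o(1)\Big).
\end{equation}
The inner product is a sum of bounded independent terms of total variance $O(N)$. By Bernstein's inequality, it deviates from its mean by $N/\log n$ with probability at most $\exp(-Q^{59-o(1)})$. It is $n^{O(1)}$-Lipschitz in $(c,c')$, so a net with $\exp(O(k\log n))=\exp(Q^{58+o(1)})$ points suffices for a union bound. Thus, almost surely, \eqref{cov} also holds uniformly without the expectation.

Condition on such inputs. Then $\|f_{j,c}\|^2\sim N$. Since $|A(t)|\le A(0)$, the unit vectors $e_c=f_{j,c}/\|f_{j,c}\|$ satisfy
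\[
\langle e_c,e_{c'}\rangle\le q(c,c')+o(1).
\]

\emph{Step 3: fitting the noise.}
Let $\mu$ be the uniform law on $\mathcal C$, and put $Z=\mu\{c:\langle\varepsilon,e_c\rangle\ge\sqrt{2H}\}$. Then $\E Z=e^{-H-o(H)}$. Write $\rho=\max(0,\langle e_c,e_{c'}\rangle)$. By considering their sum, the two variables $\langle\varepsilon,e_c\rangle$ and $\langle\varepsilon,e_{c'}\rangle$ both exceed $\sqrt{2H}$ with probability at most
\[
\exp\Big(-\frac{2H}{1+\rho}\Big)=\exp\Big(-2H+\frac{2\rho}{1+\rho}H\Big)\le\exp\big(-2H+H\sqrt\rho\big).
\]
Apply Lemma \ref{ball} at the points of a fixed partition of $[0,1]$, and then let its mesh tend to zero. This gives
\[
\iint\exp\big(H\sqrt{q(c,c')}\big)\,d\mu(c)\,d\mu(c')=e^{o(H)} .
\]
Hence $\E Z^2\le e^{-2H+o(H)}$, and $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge e^{-o(H)}$.

The supremum of $\langle\varepsilon,e_c\rangle$ over $\mathcal C$ is a $1$-Lipschitz function of $\varepsilon$. Its Gaussian upper tail bound therefore forces its mean to be at least $(1-o(1))\sqrt{2H}$. By its lower tail bound, with probability $1-O(n^{-2})$ every slot has a $c_j\in\mathcal C$ such that
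\[
\langle\varepsilon,f_{j,c_j}\rangle\ge(1-o(1))\sqrt{2HN}.
\]
Take $\lambda=\sqrt{2H/N}$, which tends to zero. The slots are disjoint, so
\[
r_n\ge(1-o(1))\,a\lambda\sqrt{2HN}-(1+o(1))\,\tfrac12a\lambda^2N-o(aH)=(1-o(1))\,aH .
\]
The Borel--Cantelli lemma finishes the proof.
\fin

With the decoder of Lemma \ref{decoder}(a), $\sqrt J/\delta=Q^{58-o(1)}$. For every $L\ge5$ we obtain
\[
\Lambda_n(\alpha_n)\ge\Big(\frac{58}{115}-o(1)\Big)W(\alpha_n)\log n,\qquad W(\alpha_n)\asymp n^{22/23}.
\]
The constant $58/115$ exceeds $\frac12$, and hence exceeds $L/40$ for $L\le20$. For $L>20$, Lemma \ref{decoder}(b) with $j=\lfloor(L-5)/2\rfloor$ replaces it by $(4+9j)/115>L/40$.

So in the settings of Theorem \ref{main}(ii) and Theorem \ref{second}(ii), almost surely for large $n$,
\[
\Lambda_n(\hat\alpha_n)\ge\Lambda_n(\alpha_n)-p_n(\alpha_n)\ge cn^{22/23}\log n .
\]
On the other hand, the proof of Theorem \ref{second}(i) gives $\Lambda_n(\alpha)\le CW(\alpha)\log n$ simultaneously on $\mathcal A_L$. Therefore $W(\hat\alpha_n)\ge cn^{22/23}$. \hfill$\blacksquare$

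\medskip
Both hypotheses hold for non-degenerate Gaussian inputs, and for uniform inputs on a cube or a ball, in any dimension $d\ge3$. For these designs, BIC is consistent on $\mathcal A_L$ if and only if $L\le4$, whatever the bound $B$ and the true network. The positive statements need neither a density nor any identifiability or linear independence assumption. They do ask for lighter tails than the sixth moment of \cite{R}, and they concern $\tanh$ only. For $d=1$ and $d=2$ we have proved consistency up to four hidden layers, but we have not determined the critical depth.

\end{document}
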